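# The Exact Error Floor of OMP/OLS with Any Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TF-IGP and RRT-IGP frameworks of Kallummil and Kalyani run orthogonal matching pursuit (OMP) or orthogonal least squares (OLS) for about $n/2$ iterations and then choose a point on the path. The extra iterations lower the high SNR error floor. This article determines by how much, for column normalised Gaussian matrices and fixed sparsity $k$. We prove a lower bound on the floor of every stopping rule, including rules that know the signal and the noise, and show that TF-IGP and RRT-IGP attain it up to a factor $e^{o(n)}$. For $n/2$ iterations and $n\log^2n\le p=e^{o(n)}$, the floor is
$$\left[\frac{2e\,k^k}{(k-1)^{k-1}}\cdot\frac{\log(p/n)}{n}\right]^{n/2}e^{o(n)}.$$
The same floor is reached after $n/(2\log(p/n))$ iterations, and any fixed fraction of that number is exponentially worse. Basis pursuit fails less often by a factor of at least $e^{n/2-o(n)}$.

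## I. Introduction

Let $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w$, where $\mathbf X\in\mathbb R^{n\times p}$ has unit norm columns $\mathbf x_i$, $p>n$ and $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. The support $\mathcal I$ of $\boldsymbol\beta$ has $k$ elements. Indices in $\mathcal I$ are called *true* and the others *wrong*. A signal is *uniform* if its non zero entries have equal magnitudes. OMP and OLS produce nested supports $\hat{\mathcal I}_1\subset\hat{\mathcal I}_2\subset\cdots$, and $k_*$ denotes the first $t$ with $\mathcal I\subseteq\hat{\mathcal I}_t$.

**Definition 1:** A *stopping rule with horizon $K$* returns $\hat{\mathcal I}=\hat{\mathcal I}_{\hat k}$ for some $\hat k\le K$, together with the least squares estimate $\hat{\boldsymbol\beta}$ on $\hat{\mathcal I}$. The index $\hat k$ may depend on all of $\mathbf X$, $\boldsymbol\beta$, $\mathbf w$ and $\sigma$.

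The rules proposed in [1] use only the residual ratios $RR(t)=\|\mathbf r_t\|/\|\mathbf r_{t-1}\|$, with $K=\lfloor(n+1)/2\rfloor$. TF-IGP takes the minimiser of $RR(t)$. RRT-IGP takes the last $t$ at which $RR(t)$ is below a fixed positive threshold.

Section VI.C of [1] observes that these rules can beat OMP with known sparsity, since they tolerate wrong selections. In the experiments there with random matrices, OMP stopped after $k$ iterations shows a floor in $\mathrm{NMSE}=\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2/\|\boldsymbol\beta\|^2$, and the two rules go below it. The price is a run of $n/2$ iterations. This raises two questions.

Q1). How low can a stopping rule push the error floor?

Q2). How many iterations does it need to do so?

### A. Failure probability of OMP/OLS: Prior art

For Gaussian matrices and exactly $k$ iterations, upper bounds on the failure probability of OMP were given by Tropp and Gilbert [4], Fletcher and Rangan [5] and Wen, Zhang and Yu [6]. OLS is treated in [7]. For fixed $k$, unnormalised columns and $\log p=o(n)$, the bound in [6] gives the exponent $1/(2(1+\sqrt k)^2)$ for uniform signals.

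Recovery with extra iterations is guaranteed under restricted isometry conditions in [8], [9] and is studied for random matrices in [10]. These are sufficient conditions, and they do not determine the failure probability. The high SNR guarantees in the sequels [2], [3] of [1] assume that the first $k$ selections are correct. We know of no matching upper and lower bounds on the error exponent of OMP or OLS, even for $K=k$.

Several of our tools have precedents. The inequality $\|\mathbf b\|_1\ge1$ in Appendix A is the exact recovery argument of [11], [12]. The recursion $g\mapsto g(1-g)$ occurs in the convergence analysis of greedy approximation [13]. An auxiliary run on the true columns is used in [4], [5], whereas ours uses the wrong columns. The representation of successive correlations by a Brownian motion is from [5].

### B. Contribution of this article

We answer Q1) and Q2) up to a factor $e^{o(n)}$ in the floor. One formula covers bounded and growing horizons. Its upper bound follows from a deterministic inequality: each wrong selection shrinks the volume spanned by the projected true columns by a definite amount. Its lower bound follows from a first crossing estimate that stays sharp over $n/(2\log(p/n))$ dependent iterations.

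The formula also shows that uniform signals are least favourable. For subexponential $p$, it shows that OLS has a strictly better exponent than OMP at every fixed horizon $K>k$.

### C. Notations used

$\|\cdot\|$ is the Euclidean or operator norm. $\mathbf P^\perp_{\mathcal J}$ projects orthogonally to $col(\mathbf X_{\mathcal J})$, and $\mathbf G_0=\mathbf X_{\mathcal I}^T\mathbf X_{\mathcal I}$. $\mathbb B(a,b)$ is the Beta distribution and $\mathrm B(a,b)$ is the Beta function. We write
$$M=K-k+1,\qquad L=\log\frac pn,\qquad A=\frac{k^k}{(k-1)^{k-1}},\qquad D(s)=As(1-s)^{k-1}.$$
Positive constants $c,C$ may change from line to line and depend only on parameters declared fixed.

### D. Organization of this article

Section II contains preliminaries and Section III the volume inequality. Section IV gives the exact floor. Section V compares it with basis pursuit. The main proofs are in the appendices.

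## II. OMP/OLS and their failure events

Let $\mathbf r\ne\mathbf 0$ be the current residual, and let $U$ be the span of $\mathbf y$ and the selected columns. Put $\mathbf v=\mathbf r/\|\mathbf r\|^2$ and $\tau=\|\mathbf v\|^2=\|\mathbf r\|^{-2}$. Both algorithms choose an unselected column of largest *score*
$$S(\mathbf x)=\frac{|\mathbf x^T\mathbf v|}{N(\mathbf x)},\qquad N(\mathbf x)=\begin{cases}\|\mathbf x\|&\text{(OMP)},\\ \mathrm{dist}(\mathbf x,U)&\text{(OLS)},\end{cases}\tag{1}$$
where $S=\infty$ if $N=0$. If the chosen column has score $m$, the next value $\tau'$ satisfies
$$\frac1{\tau'}\le\frac1\tau\Big(1-\frac{m^2}\tau\Big)\quad\text{(OMP)},\qquad\tau'=\tau+m^2\quad\text{(OLS)}.\tag{2}$$
The first relation holds because $\|\mathbf r\|^2$ falls by at least $(\mathbf x^T\mathbf r)^2$. For the second, split the projection of $\mathbf x$ off the selected columns into its component along $\mathbf r$ and its component orthogonal to $U$. This also shows that (1) is the usual OLS rule.

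**Definition 2:** Consider the noiseless input $\mathbf y=\mathbf X\boldsymbol\beta$.

- $\mathcal F^+$ is the event that $k_*>K$ for *some* $\boldsymbol\beta$ with support $\mathcal I$ and some way of breaking ties.
- For a *given* uniform signal, $\mathcal F^-$ is the event that the first $M$ selections are all wrong, however ties are broken.

Clearly $\mathcal F^-\subseteq\mathcal F^+$. On $\mathcal F^+$, some run makes at least $M$ wrong selections before iteration $k_*$.

**Assumption 1:** The columns of $\mathbf X$ are independent and uniform on the unit sphere, and independent of $\mathbf w$. The numbers $k\ge2$ and $\gamma<1$ are fixed, $n\to\infty$, $p>n$ and $k\le K\le\gamma n$. Either $K$ is bounded or $p\ge n\log^2n$.

This is the random matrix model of [1]. We use the following standard facts.

**Lemma 1.**

a). The squared distance of a uniform unit vector in $\mathbb R^d$ from a fixed $m$ dimensional subspace is $\mathbb B(\frac{d-m}2,\frac m2)$. If $B\sim\mathbb B(a,b)$ and $0\le q<a$, then $\mathbb EB^{-q}=\mathrm B(a-q,b)/\mathrm B(a,b)$. For fixed $b$ and $a-q\ge\frac12$, this is at most $C(a/(a-q))^b$.

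b). The off diagonal entries of $\mathbf G_0$ have density proportional to $(\det\mathbf G_0)^{(n-k-1)/2}$ [14]. Further, $\det\mathbf G_0$ is a product of independent $\mathbb B(\frac{n-i}2,\frac i2)$ variables, $1\le i<k$. Hence $\mathbb E(\det\mathbf G_0)^{-(n-k)/2}\le n^C$.

c). (Šidák [15].) If $Z_1,\dots,Z_m$ are jointly Gaussian and centred, with variances at most one, then $\mathbb P(\max_i|Z_i|\le u)\ge(1-e^{-u^2/2})^m$.

## III. A volume inequality for wrong selections

For $0<s\le1/k$, define $g_j=g_j(s)$ by $g_0=s$ and
$$g_{j+1}=g_j(1-g_j)\quad\text{(OMP)},\qquad\frac1{g_{j+1}}=\frac1{g_j}+\frac1{1-s}\quad\text{(OLS)}.\tag{3}$$

**Lemma 2.**

a). $\frac1s+j\le\frac1{g_j}\le\frac1s+\frac j{1-s}\le\frac1s+2j$. For OMP the middle inequality is strict when $j\ge2$.

b). The ratio $g_{j+1}/g_j$ increases with $j$ and is at least $\frac{j+1}{j+2}$.

*Proof.* For OMP, $1/g_{j+1}-1/g_j=1/(1-g_j)$ and $g_j$ decreases. This gives a). The ratio in b) is $1-g_j$ for OMP and $1-1/(1/s+j)$ for OLS. ∎

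The next result is deterministic. It allows any coefficients and any interleaving of true and wrong selections.

**Theorem 1.** Run OMP or OLS on $\mathbf y=\mathbf X\boldsymbol\beta$, with $k\ge2$. Let $\mathcal J$ consist of the first $j$ wrong indices selected. Suppose that all are selected before iteration $k_*$ and that $\mathbf X_{\mathcal I\cup\mathcal J}$ has full column rank. With $s=\lambda_{min}(\mathbf G_0)/k$,
$$\det\mathbf G_0\le D(s)\qquad\text{and}\qquad\frac{\det(\mathbf X_{\mathcal I}^T\mathbf P^\perp_{\mathcal J}\mathbf X_{\mathcal I})}{\det\mathbf G_0}\le\frac{g_j(s)}s.\tag{4}$$

*Proof.* See Appendix A.

*Remark 1.* Since $g_j<1/j$ and $A<ek$, we get $j<ek/\det(\mathbf X_{\mathcal I}^T\mathbf P^\perp_{\mathcal J}\mathbf X_{\mathcal I})$. A determinant is the right quantity for our purpose because, by Lemma 1, it governs the probability of a configuration of columns.

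## IV. The exact error floor

### A. Probability of failure

Define
$$\Psi(s)=A(1-s)^{k-1}\min_{0\le j\le M}g_j(s)\Big(\frac pn\Big)^{2j/n},\qquad\Psi^*=\sup_{0<s\le1/k}\Psi(s).\tag{5}$$
Taking $j=0$ gives $\Psi(s)\le D(s)\le1$. Taking $s=1/k$ gives $\Psi^*\ge k/(k+2M)\ge c/n$.

**Theorem 2.** Under Assumption 1, for OMP and for OLS, both $\mathbb P(\mathcal F^-)$ and $\mathbb P(\mathcal F^+)$ equal $(\Psi^*)^{n/2}e^{o(n)}$.

*Proof.* Appendix B bounds $\mathbb P(\mathcal F^+)$ from above. Appendix C bounds $\mathbb P(\mathcal F^-)$ from below.

Thus, to exponential order, one uniform signal fails as often as all the signals on its support taken together.

### B. Floors of stopping rules

Let $\mathrm{PM}=\mathbb P(\mathcal I\not\subseteq\hat{\mathcal I})$ be the probability of a miss. Both PM and NMSE are averaged over $\mathbf X$ and $\mathbf w$. The limit $\sigma\to0$ is taken at fixed $n$.

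**Theorem 3.** Let Assumption 1 hold.

a). For a uniform signal and every stopping rule with horizon $K$, both $\liminf_{\sigma\to0}\mathrm{PM}$ and $\liminf_{\sigma\to0}\mathrm{NMSE}$ are at least $(\Psi^*)^{n/2}e^{-o(n)}$.

b). For every signal with support $\mathcal I$, TF-IGP and RRT-IGP with horizon $K$ satisfy $\limsup_{\sigma\to0}\mathrm{PM}\le(\Psi^*)^{n/2}e^{o(n)}$. If $\log p=o(n)$, the same bound holds for NMSE.

*Proof.* See Appendix D.

Knowledge of $k$ or $\sigma^2$ therefore cannot lower the floor of [1] by more than $e^{o(n)}$. We now evaluate that floor.

### C. A fixed number of iterations

**Corollary 1.** Let $K$ be fixed and $\log p=o(n)$. The floor is $e^{-nE_M+o(n)}$, where
$$E_M=-\tfrac12\log\max_{0<s\le1/k}A(1-s)^{k-1}g_M(s).$$
For both algorithms,
$$E_1=\tfrac12\big[(k+1)\log(k+1)+(k-1)\log(k-1)-2k\log k\big],$$
and $E_M=\frac12\log(M/A)+o(1)$ as $M\to\infty$. For every $M\ge2$, the exponent of OLS is strictly larger than that of OMP.

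*Proof.* The factors $(p/n)^{2j/n}$ tend to one, which gives the first formula. For $M=1$, maximise $As(1-s)^k$ at $s=1/(k+1)$. The other claims follow from Lemma 2a), using $s=M^{-1/2}$ to bound the maximum from below for large $M$. ∎

For example, take $k=2$. The limit of $\Psi^*$ is $16/27\approx0.593$ at $K=2$. At $K=3$ it is about $0.465$ for OMP and $0.454$ for OLS.

*Remark 2.* Exact recovery, $\hat{\mathcal I}=\mathcal I$, requires $k_*=k$. Appendix D shows that TF-IGP returns $k_*$ at high SNR whenever $k_*\le K$. So for uniform signals and $\log p=o(n)$, the best exponent of the floor of $\mathbb P(\hat{\mathcal I}\ne\mathcal I)$ is $E_1$ at every horizon, and TF-IGP attains it.

### D. Choice of the horizon

**Corollary 2.** Let $n\log^2n\le p=e^{o(n)}$, $M\to\infty$ and $K\le\gamma n$. Put $\nu=\min(1,2ML/n)$. For both algorithms the floor is
$$\left[\frac{e^\nu}\nu\cdot\frac{2AL}n\right]^{n/2}e^{o(n)}.\tag{6}$$

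*Proof.* Let $J=\min(M,n/(2L))$, so that $J\to\infty$. We must show that $\Psi^*=(1+o(1))Ae^\nu/J$. For the upper bound, take $j=\lfloor J\rfloor$ and use $g_j\le1/j$.

For the lower bound, fix $s=\epsilon$. By Lemma 2a), $g_j\ge(1-\epsilon)/u$ with $u=j+1/\epsilon$. The minimum of $e^{2uL/n}/u$ over $0<u\le M+1/\epsilon$ is $(1+o(1))e^\nu/J$, and $e^{2L/(n\epsilon)}\to1$. Hence $\Psi(\epsilon)\ge(1-o(1))(1-\epsilon)^kAe^\nu/J$. Now let $\epsilon\to0$. ∎

The horizon of [1] has $\nu=1$, which gives the formula in the abstract. Raising the horizon to $0.99n$ gains nothing at exponential order, and cutting it to $n/(2L)$ loses nothing. As $e^\nu/\nu$ is strictly decreasing on $(0,1]$, any further cut by a constant factor raises the floor exponentially. So the iteration count in [1] can be reduced by the factor $\log(p/n)$, and asymptotically by no more, without raising the floor.

*Remark 3.* One way to fail is for the true columns to nearly cancel, so that $s\approx2L/n$ and ordinary wrong columns win. By Lemma 1b), such cancellation has probability about $(2AL/n)^{n/2}$. The extra factor $e$ in (6) comes from a likelier route, used in Appendix C. There the cancellation is mild, and about $n/(2L)$ unusual wrong columns beat the true ones in succession.

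## V. Comparison with basis pursuit

Basis pursuit minimises $\|\mathbf b\|_1$ subject to $\mathbf X\mathbf b=\mathbf y$. It also needs neither $k$ nor $\sigma^2$. Its behaviour on unnormalised Gaussian matrices is known in detail from face counting [16]. For the present ensemble a short volume argument suffices.

**Theorem 4.** Let $k$ and the matrix model be as in Assumption 1, with $n\log^2n\le p=e^{o(n)}$. For a given signal with support $\mathcal I$, noiseless basis pursuit fails with probability at most $(2AL/n)^{n/2}e^{o(n)}$.

*Proof.* See Appendix E.

For uniform signals, the floor of every stopping rule with $K\le\gamma n$ therefore exceeds this failure probability by a factor of at least $e^{n/2-o(n)}$. Closing the gap within these horizons requires a change in the selection step.

## VI. Conclusion and Future Research

We determined the high SNR error floor of OMP and OLS on normalised Gaussian matrices. The rules of [1] are optimal among stopping rules, their horizon is longer than necessary by the factor $\log(p/n)$, and their floor is exponentially above the failure probability of basis pursuit.

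The results are asymptotic and assume fixed $k$. They do not cover growing sparsity, or growing horizons with $p<n\log^2n$. Those cases, and the size of the factor $e^{o(n)}$, are left for future work.

## Appendix A: Proof of Theorem 1

The eigenvalues of $\mathbf G_0$ sum to $k$ and the smallest is $ks$. The AM-GM inequality applied to the others gives $\det\mathbf G_0\le ks\,(k(1-s)/(k-1))^{k-1}=D(s)$.

Let $\mathcal J_t$ be the first $t$ wrong indices, and let $\mathbf G_t=\mathbf X_{\mathcal I}^T\mathbf P^\perp_{\mathcal J_t}\mathbf X_{\mathcal I}$. For the next wrong column $\mathbf x$, write
$$\mathbf P^\perp_{\mathcal J_t}\mathbf x=\alpha\,(\mathbf P^\perp_{\mathcal J_t}\mathbf X_{\mathcal I}\mathbf b+\boldsymbol\xi),\qquad\alpha=\|\mathbf P^\perp_{\mathcal J_t}\mathbf x\|\le1,\qquad\boldsymbol\xi\perp col(\mathbf X_{\mathcal I\cup\mathcal J_t}).$$
Put $B=\|\boldsymbol\xi\|^2=1-\mathbf b^T\mathbf G_t\mathbf b>0$. Then $\mathbf G_{t+1}=\mathbf G_t-\mathbf G_t\mathbf b\mathbf b^T\mathbf G_t$, so
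$$\det\mathbf G_{t+1}=B\det\mathbf G_t,\qquad\mathbf G_{t+1}^{-1}=\mathbf G_t^{-1}+\mathbf b\mathbf b^T/B.\tag{7}$$
Define the potential $h_t=1/s+k\,\mathrm{tr}(\mathbf G_t^{-1}-\mathbf G_0^{-1})$. By (7),
$$h_{t+1}=h_t+k\|\mathbf b\|^2/B,\qquad\lambda_{max}(\mathbf G_t^{-1})\le h_t/k.\tag{8}$$
We claim that $h_t\ge1/g_t$. This holds at $t=0$.

When $\mathbf x$ is selected, the vector $\mathbf v$ in (1) lies in $col(\mathbf X_{\mathcal I\cup\mathcal J_t})$ and is orthogonal to $\mathbf X_{\mathcal J_t}$. So $\mathbf x^T\mathbf v=\alpha\,\mathbf b^T\mathbf c$, where $\mathbf c=\mathbf X_{\mathcal I}^T\mathbf v$. The entries of $\mathbf c$ at true indices already selected vanish. Also $\mathbf c\ne\mathbf 0$, since $\boldsymbol\beta_{\mathcal I}^T\mathbf c=\mathbf y^T\mathbf v=1$.

*OMP.* Selection of $\mathbf x$ gives $|\mathbf b^T\mathbf c|\ge\|\mathbf c\|_\infty$. Thus $\|\mathbf b\|_1\ge1$ and $k\|\mathbf b\|^2\ge1$. By (8), $B\le1-k\|\mathbf b\|^2/h_t\le1-1/h_t$, and so
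$$h_{t+1}\ge h_t+\frac1{1-1/h_t},\qquad\text{that is,}\qquad\frac1{h_{t+1}}\le\frac1{h_t}\Big(1-\frac1{h_t}\Big).$$
The claim follows because $g(1-g)$ increases on $[0,\frac12]$.

*OLS.* Since $U\subseteq col(\mathbf X_{\mathcal I\cup\mathcal J_t})$, we have $\mathrm{dist}(\mathbf x,U)\ge\alpha\sqrt B$. The winning score therefore satisfies $m\le\|\mathbf b\|\|\mathbf c\|/\sqrt B$. Every true column has $|c_i|\le m\,\mathrm{dist}(\mathbf x_i,U)\le m\,\mathrm{dist}(\mathbf x_i,\mathbb R\mathbf y)$. As $\mathbf y\in col(\mathbf X_{\mathcal I})$,
$$\|\mathbf c\|^2\le m^2\Big(k-\frac{\|\mathbf X_{\mathcal I}^T\mathbf y\|^2}{\|\mathbf y\|^2}\Big)\le m^2k(1-s).$$
Hence $k\|\mathbf b\|^2/B\ge1/(1-s)$, and the claim follows.

Finally, $\boldsymbol\Delta=\mathbf G_j^{-1}-\mathbf G_0^{-1}$ is positive semidefinite. Therefore
$$\frac{\det\mathbf G_0}{\det\mathbf G_j}=\det(\mathbf I_k+\mathbf G_0^{1/2}\boldsymbol\Delta\mathbf G_0^{1/2})\ge1+\mathrm{tr}(\mathbf G_0\boldsymbol\Delta)\ge1+ks\,\mathrm{tr}\boldsymbol\Delta=sh_j\ge\frac s{g_j}.\qquad∎$$

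## Appendix B: Upper bound in Theorem 2

Condition on $\mathbf X_{\mathcal I}$ and put $s=\lambda_{min}(\mathbf G_0)/k$. Let $j$ be the smallest minimiser in (5). If $j\ge1$, then $e^{2L/n}<g_{j-1}/g_j\le e^{1/j}$ by Lemma 2b). Thus $j\le\min(M,n/(2L))=o(n)$, uniformly in $s$. We show that
$$\mathbb P(\mathcal F^+\mid\mathbf X_{\mathcal I})\le(p/n)^j\,(g_j/s)^{(n-k)/2}\,e^{o(n)}.\tag{9}$$
This is trivial for $j=0$.

For $j\ge1$, a union bound over ordered lists of wrong indices would cost $p^j$, which is too much. We record the order only in dyadic blocks. Let $i_0=0$ and $i_l=\min(2^{l-1},j)$ for $1\le l\le\ell$, where $\ell$ is the first index with $i_\ell=j$. Put $d_l=i_l-i_{l-1}$. The number of chains $\mathcal J_{i_1}\subset\dots\subset\mathcal J_{i_\ell}$ of wrong index sets with these sizes is at most
$$\prod_l(ep/d_l)^{d_l}=(p/n)^j\prod_l(en/d_l)^{d_l}.\tag{10}$$

Fix a chain and order each block arbitrarily. By (7) and Lemma 1a), the ratios $\det\mathbf G_t/\det\mathbf G_{t-1}$ are independent $\mathbb B(\frac{n-k-t+1}2,\frac k2)$ variables. Put $\Lambda_l=\det\mathbf G_{i_l}/\det\mathbf G_0$, which does not depend on the order within blocks. With $q_l=(n-k-i_l)/2$, let
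$$T=\prod_{l=1}^\ell\Big(\frac{\Lambda_l}{\Lambda_{l-1}}\Big)^{q_l}=\Lambda_\ell^{q_\ell}\prod_{l=1}^\ell\Lambda_{l-1}^{d_l/2}.$$
Lemma 1a) gives
$$\mathbb E\,T^{-1}\le\prod_l\prod_{u=1}^{d_l}(Cn/u)^{k/2}\le\prod_l(Cn/d_l)^{kd_l/2}.\tag{11}$$

The rank condition of Theorem 1 holds almost surely. So on $\mathcal F^+$, some chain has $\Lambda_l\le g_{i_l}/s$ for all $l$. Since $d_l\le i_{l-1}+1$, Lemma 2a) gives $g_{i_{l-1}}/g_j\le(2+2j)/(2+i_{l-1})\le2n/d_l$. For that chain,
$$T\le\Big(\frac{g_j}s\Big)^{(n-k)/2}\prod_l\Big(\frac{g_{i_{l-1}}}{g_j}\Big)^{d_l/2}\le\Big(\frac{g_j}s\Big)^{(n-k)/2}\prod_l\Big(\frac{2n}{d_l}\Big)^{d_l/2}.\tag{12}$$
Because $d_l\le2j\,2^{l-\ell}$, we have $\sum_ld_l\log(en/d_l)=O(j\log(en/j))=o(n)$. Markov's inequality for $T^{-1}$ and a union bound, using (10)–(12), now give (9).

By the choice of $j$, $(p/n)^{2j/n}g_j/s=\Psi(s)/D(s)\le1$. Also $s/g_j\le n$ and $\det\mathbf G_0\le D(s)$. Hence the right side of (9) is at most $(\Psi^*/\det\mathbf G_0)^{(n-k)/2}e^{o(n)}$. Taking expectations, and using Lemma 1b) and $\Psi^*\ge c/n$, gives $\mathbb P(\mathcal F^+)\le(\Psi^*)^{n/2}e^{o(n)}$. ∎

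## Appendix C: Lower bound in Theorem 2

Fix $0<\epsilon<\min(1/k,(1-\gamma)/2)$. Let $s$ maximise $\Psi$ on $[\epsilon,1/k]$. For $s'<\epsilon$, Lemma 2a) gives $g_j(\epsilon)\ge(1-\epsilon)g_j(s')$. Therefore
$$\Psi(s)\ge(1-\epsilon)^k\Psi^*.\tag{13}$$
All estimates below are uniform in $s\in[\epsilon,1/k]$ and hold for large $n$. By sign symmetry and scaling, we may take $\mathbf y=\frac1k\sum_{i\in\mathcal I}\mathbf x_i$.

### A. The Gram matrix of the true columns

Put $\tilde s=s/(1+\epsilon)^3$. Consider the $k\times k$ matrix with unit diagonal and off diagonal entries $(k\tilde s-1)/(k-1)$. It is positive definite with determinant $D(\tilde s)\ge(1+\epsilon)^{-3}D(s)$. Let $\mathcal E_0$ be the event that $\mathbf G_0$ is entrywise within $1/n$ of this matrix.

The normalising factor of the density in Lemma 1b) is at least $2^{-k^2}$, because $\det\mathbf G_0\le1$. So
$$\mathbb P(\mathcal E_0)\ge[(1+\epsilon)^{-3}D(s)]^{n/2}e^{-o(n)}.\tag{14}$$

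Write $\mathbf x_i=a_i\mathbf y+\mathbf z_i$ with $\mathbf z_i\perp\mathbf y$, for $i\in\mathcal I$. On $\mathcal E_0$,
$$\|\mathbf y\|^2=\tilde s+O(1/n),\qquad a_i=1+O(1/n),\qquad\|\mathbf z_i\|^2=1-\tilde s+O(1/n).$$
From now on, condition on $\mathbf y$ and on a value of $\mathbf G_0$ in $\mathcal E_0$. By rotation invariance, $\mathbf z_i=\mathbf Q\tilde{\mathbf z}_i$ with fixed $\tilde{\mathbf z}_i\in\mathbb R^{k-1}$. Here $\mathbf Q$ is a uniformly random orthonormal $(k-1)$-frame in $\mathbf y^\perp$, independent of the wrong columns.

### B. An auxiliary run on the wrong columns

Run the algorithm on $\mathbf y$ using only the wrong columns. This run is independent of $\mathbf Q$ and almost surely has no ties. Let $\mathbf v_t,\tau_t,U_t,N_t,S_t$ be the quantities of Section II after $t$ selections, and let $m_t$ be the largest score at that stage. The sequence $\tau_t$ is non decreasing, and
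$$\mathbf y^T\mathbf v_t=1,\qquad\mathbf v_u^T\mathbf v_t=\tau_u\quad(u\le t).\tag{15}$$

Put $\theta=1+\epsilon$ for OMP and $\theta=(1+\epsilon)/\sqrt{1-s}$ for OLS. Call stage $t$ *won* if $m_t>\theta$. We have $\tau_0\ge(1+\epsilon)^2/s$. If all stages before $t$ are won, (2), (3) and induction give
$$\tau_{u+1}-\tau_u\ge1\quad(u<t),\qquad\tau_t\ge(1+\epsilon)^2/g_t.\tag{16}$$

**Lemma 3.** Fix a history in which all stages before $t$ are won, $t\le n/4$ and $\tau_t\le n$. An independent uniform unit vector $\mathbf x$ satisfies
$$S_u(\mathbf x)<\theta\ \text{ for all }u<t\qquad\text{and}\qquad S_t(\mathbf x)>\theta$$
with probability at least $\frac cn(g_{t+1}/g_t)^{n/2}$.

*Proof.* Write $\tau=\tau_t$ and $\lambda_u=\tau_u/\tau$. Scores are invariant under scaling of $\mathbf x$, so we may take $\mathbf x=\omega\mathbf v_t/\sqrt\tau+\boldsymbol\zeta$. Here $\boldsymbol\zeta$ is uniform on the unit sphere of $\mathbf v_t^\perp$. The scalar $\omega$ is independent of $\boldsymbol\zeta$ and has density $c_n(1+\omega^2)^{-n/2}$, with $c_n\ge c\sqrt n$.

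We first show that, with probability at least $c/\sqrt n$,
$$\mathrm{dist}(\boldsymbol\zeta,U_t)\ge\frac12,\qquad-\frac12<\boldsymbol\zeta^T\mathbf v_u<\frac{1-\lambda_u}2-\frac1{2\sqrt n}\quad(u<t).\tag{17}$$
Write $\boldsymbol\zeta=\boldsymbol\phi/\|\boldsymbol\phi\|$ with $\boldsymbol\phi$ standard Gaussian in $\mathbf v_t^\perp$. By (15), the variables $\boldsymbol\phi^T\mathbf v_u$ are distributed as a Brownian bridge on $[0,\tau]$ at the times $\tau_u$. Reversing time, they are jointly distributed as
$$W(\tau-\tau_u)-(1-\lambda_u)W(\tau),$$
where $W$ is a standard Brownian motion. By (16), all these times lie in $[1,n]$.

The event that $-\sqrt n/4<W<-1$ throughout $[1,n]$ has probability at least $c/\sqrt n$. To see this, put $b=\sqrt n/4-1$ and condition on a value of $W(1)$ in $(-3,-2)$. Stop the martingale $e^{\pi^2z/(2b^2)}\sin(\pi(-1-W(z))/b)$ at the exit time or at $z=n$. It vanishes at exit, so the probability of no exit is at least $e^{-\pi^2n/(2b^2)}\sin(\pi/b)\ge c/\sqrt n$.

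Consequently, with probability at least $c/\sqrt n$,
$$-\sqrt n/4<\boldsymbol\phi^T\mathbf v_u<(1-\lambda_u)\sqrt n/4-1\quad(u<t).$$
The conditions $\sqrt n/2\le\|\boldsymbol\phi\|\le2\sqrt n$ and $\mathrm{dist}(\boldsymbol\zeta,U_t)\ge\frac12$ fail with probability at most $e^{-cn}$. This proves (17).

Now fix $\boldsymbol\zeta$ satisfying (17). The denominator $N_t(\mathbf x)$ equals $N(\omega)=\sqrt{1+\omega^2}$ for OMP, and the constant $N(\omega)=\mathrm{dist}(\boldsymbol\zeta,U_t)$ for OLS. The score $S_t=\omega\sqrt\tau/N(\omega)$ increases with $\omega>0$. Let $\omega_0$ be the point where it equals $\theta$. By (16),
$$\frac1{1+\omega_0^2}=1-\frac{\theta^2}\tau\ge\frac{g_{t+1}}{g_t}\ \ \text{(OMP)},\qquad\frac1{1+\omega_0^2}\ge\frac1{1+\theta^2/\tau}\ge\frac{g_{t+1}}{g_t}\ \ \text{(OLS)}.$$
As $\log(1+\omega^2)$ is 1-Lipschitz, the interval $\omega_0<\omega<\omega_0+\frac1{2n}$ has probability at least $\frac c{\sqrt n}(g_{t+1}/g_t)^{n/2}$.

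For $\omega$ in this interval, $S_t(\mathbf x)>\theta$. Put $H=\omega_0\sqrt\tau=\theta N(\omega_0)\ge\frac12$. Then $\omega\sqrt\tau\le H+\frac1{2\sqrt n}$. By (15) and (17), for $u<t$,
$$-H<\mathbf x^T\mathbf v_u=\lambda_u\,\omega\sqrt\tau+\boldsymbol\zeta^T\mathbf v_u<\lambda_uH+\frac{1-\lambda_u}2\le H.$$
Also $N_u(\mathbf x)\ge N_t(\mathbf x)\ge N(\omega_0)$. Hence $S_u(\mathbf x)<\theta$. ∎

Put $\eta=(\log\log n)^{1/5}$ and $\tau^*=n/\eta^3$. A stage $t<M$ is *early* if $\tau_t\le\tau^*$ and *late* otherwise. Let $\mathcal E_1$ be the event that every early stage is won.

Given the first $t$ selected indices and columns, the other $p-k-t$ wrong columns are independent and uniform on $\{\mathbf x:S_u(\mathbf x)<m_u\text{ for }u<t\}$. Suppose that stage $t$ is early and all earlier stages are won. Then $t\le\tau^*$ by (16), and this set contains the set in Lemma 3. So stage $t$ is won with conditional probability at least $c\min\{1,\frac pn(g_{t+1}/g_t)^{n/2}\}$.

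At most $\tau^*+1=o(n)$ stages contribute a factor $c$. By Lemma 2b), the minima that are below one come first. Thus
$$\mathbb P(\mathcal E_1)\ge e^{-o(n)}\prod_{t<M}\min\Big\{1,\frac pn\Big(\frac{g_{t+1}}{g_t}\Big)^{n/2}\Big\}=e^{-o(n)}\Big(\frac{\Psi(s)}{D(s)}\Big)^{n/2}.\tag{18}$$
Note that $\Psi(s)/D(s)\ge g_M/s\ge1/(1+M)$.

### C. The late stages

Let $\mathcal E_2$ be the event that every late stage has $m_t\ge\eta^2\sqrt{\tau_t/n}$. We show that $\mathbb P(\mathcal E_2^C)$ is negligible compared with the right side of (18).

*Case 1: $p\ge n\log^2n$.* Put $\rho=\eta^2/\sqrt n$ and take a $\rho$-net of the unit sphere with at most $(3/\rho)^n\le e^{n\log n}$ points. A wrong column has correlation at least $2\rho$ with a given net point with probability at least $e^{-C\eta^4}=(\log n)^{-o(1)}$.

So, except with probability $\exp(-n\log^{3/2}n)$, every unit vector has correlation at least $\rho$ with some wrong column. Apply this to $\mathbf v_t/\sqrt{\tau_t}$. The column found is unselected, because selected columns are orthogonal to $\mathbf v_t$, and it has $N_t\le1$. This gives $\mathcal E_2$. The right side of (18) is at least $e^{-n\log n}$.

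*Case 2: $K$ is bounded and $p<n\log^2n$.* A late stage requires a set $\mathcal J$ of $M$ wrong indices with $\|\mathbf P^\perp_{\mathcal J}\mathbf y\|^2/\|\mathbf y\|^2\le C/\tau^*$. By Lemma 1a) and a union bound, this has probability at most $e^{-cn\log n}$. The right side of (18) is at least $e^{-Cn}$.

In both cases the bound (18) also holds for $\mathbb P(\mathcal E_1\cap\mathcal E_2)$.

### D. The true columns lose at every stage

Condition also on the wrong columns. Let $\mathcal E_3$ be the event that, for all $i\in\mathcal I$ and $t<M$,
$$|\mathbf z_i^T\mathbf v_t|\le2\eta\sqrt{k\tau_t/n},\qquad\mathrm{dist}^2(\mathbf z_i,U_t)\ge(1-t/n-\epsilon)\|\mathbf z_i\|^2.\tag{19}$$
Write $\mathbf Q=\boldsymbol\Gamma(\boldsymbol\Gamma^T\boldsymbol\Gamma)^{-1/2}$, where $\boldsymbol\Gamma$ has $k-1$ independent standard Gaussian columns in $\mathbf y^\perp$. By Lemma 1c), $\|\boldsymbol\Gamma^T\mathbf v_t\|_\infty\le\eta\sqrt{\tau_t}$ holds for all $t<M$ with probability at least $(1-e^{-\eta^2/2})^{kn}=e^{-o(n)}$. Together with $\sigma_{min}(\boldsymbol\Gamma)\ge\sqrt n/2$, this gives the first part of (19).

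The singular value condition and the second part of (19) fail with probability at most $e^{-cn}$, by Gaussian and Beta concentration. Hence $\mathbb P(\mathcal E_3)\ge e^{-o(n)}$, uniformly in the conditioning.

Suppose that $\mathcal E_0,\dots,\mathcal E_3$ all occur. By (15), $\mathbf x_i^T\mathbf v_t=a_i+\mathbf z_i^T\mathbf v_t$. Also $\mathrm{dist}(\mathbf x_i,U_t)=\mathrm{dist}(\mathbf z_i,U_t)$.

- At an early stage, $t=o(n)$ and $|\mathbf x_i^T\mathbf v_t|\le1+O(\eta^{-1/2})$. So a true score is at most $1+o(1)$ for OMP, and at most $(1+o(1))/\sqrt{(1-\epsilon)(1-s)}$ for OLS. Both are below $\theta<m_t$, since $(1+\epsilon)^2(1-\epsilon)>1$.
- At a late stage, $1\le\eta^{3/2}\sqrt{\tau_t/n}$. Also $N_t(\mathbf x_i)\ge c$, because $t\le\gamma n$. So a true score is at most $C\eta^{3/2}\sqrt{\tau_t/n}<m_t$.

The actual run therefore agrees with the auxiliary run for $M$ selections, and $\mathcal F^-$ occurs. Combining (13), (14) and (18),
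$$\mathbb P(\mathcal F^-)\ge\big[(1+\epsilon)^{-3}(1-\epsilon)^k\,\Psi^*\big]^{n/2}e^{-o(n)}.$$
Since $\epsilon$ is arbitrarily small, the lower bound follows. ∎

## Appendix D: Proof of Theorem 3

Write $\mathbf w=\sigma\mathbf w_0$. Almost surely, $\mathbf w_0$ together with any $K+k$ columns is linearly independent. Fix such $\mathbf X$ and $\mathbf w_0$.

There are finitely many index sequences of length $K$. So, for small enough $\sigma$, the sequence produced is one that occurs for arbitrarily small $\sigma$. The selection criteria $|\mathbf x_i^T\mathbf P^\perp_{\mathcal J}\mathbf y|$ and $\|\mathbf P^\perp_{\mathcal J\cup\{i\}}\mathbf y\|$ are continuous in $\mathbf y$. Such a sequence is therefore a valid noiseless run for some way of breaking ties.

a). On $\mathcal F^-$, we thus have $k_*>K$ for all small $\sigma$. Every stopping rule then misses a true index, which gives a squared error of at least $\|\boldsymbol\beta\|^2/k$. Fatou's lemma and Theorem 2 give the claim.

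b). Outside $\mathcal F^+$, we have $k_*\le K$ for all small $\sigma$. Along each of the finitely many sequences:

- $RR(k_*)\to0$;
- for $t<k_*$, $RR(t)$ has a positive limit;
- for $t>k_*$, $RR(t)$ is positive and independent of $\sigma$.

Hence TF-IGP eventually returns $\hat k=k_*$, and RRT-IGP returns $\hat k\ge k_*$. In both cases there is no miss and $\hat{\boldsymbol\beta}\to\boldsymbol\beta$. This proves the bound on PM.

For NMSE, let $Z=\max_{|\mathcal J|\le K}\|\mathbf X_{\mathcal J}^\dagger\|\ge1$. Then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\le Z(2\sqrt k\|\boldsymbol\beta\|+\sigma\|\mathbf w_0\|)$. The maximum defining $Z$ is attained at $|\mathcal J|=K$, and
$$\|\mathbf X_{\mathcal J}^\dagger\|^2\le\sum_{i\in\mathcal J}\mathrm{dist}^{-2}\big(\mathbf x_i,col(\mathbf X_{\mathcal J\setminus\{i\}})\big).$$
With $q=(n-K)/2$, Lemma 1a) shows that each term has $q$-th moment at most $e^{Cn}$. So $(\mathbb EZ^{2q})^{1/q}\le K(p^Ke^{Cn})^{1/q}\le p^C$. The reverse Fatou lemma and Hölder's inequality give
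$$\limsup_{\sigma\to0}\mathrm{NMSE}\le4k\,\mathbb E[Z^2\mathbf 1_{\mathcal F^+}]\le p^C\,\mathbb P(\mathcal F^+)^{1-1/q}.$$
By Theorem 2, $\Psi^*\ge c/n$ and $\log p=o(n)$, this is at most $(\Psi^*)^{n/2}e^{o(n)}$. ∎

## Appendix E: Proof of Theorem 4

Condition on $\mathbf X_{\mathcal I}$. Put $\mathbf u=\mathbf X_{\mathcal I}\mathbf G_0^{-1}\mathrm{sign}(\boldsymbol\beta_{\mathcal I})$ and $s=\lambda_{min}(\mathbf G_0)/k$. Since $\det\mathbf G_0\le D(s)\le As$, we have $\|\mathbf u\|^2\le1/s\le A/\det\mathbf G_0$.

Let $V=\mathbb R\mathbf u\oplus col(\mathbf X_{\mathcal I})^\perp$, of dimension $d=n-k+1$. Let $\mathcal K$ be the symmetric convex hull of the projections of the wrong columns onto $V$. It is almost surely full dimensional.

If $\mathbf u/\|\mathbf u\|^2\notin\mathcal K$, separation gives $\mathbf u'\in V$ with $\mathbf u^T\mathbf u'=\|\mathbf u\|^2$ and $|\mathbf x_i^T\mathbf u'|<1$ for all wrong $i$. Then $\mathbf u'-\mathbf u\perp col(\mathbf X_{\mathcal I})$, so $\mathbf X_{\mathcal I}^T\mathbf u'=\mathrm{sign}(\boldsymbol\beta_{\mathcal I})$. Such a vector, together with full rank of $\mathbf X_{\mathcal I}$, makes $\boldsymbol\beta$ the unique solution of basis pursuit [17].

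We bound the volume of $\mathcal K$ by the polarity method of Gluskin and of Ball and Pajor; see [18]. Put $z^2=2L+2\log L$, and let $\mathcal K^\circ$ be the polar body. By Lemma 1c), $z\mathcal K^\circ$ has Gaussian measure at least $(1-n/(pL))^p=e^{-o(n)}$. The centred ball of equal volume has at least this measure, so its radius is at least $(1-o(1))\sqrt n$.

Let $\mathcal B$ be the unit ball of $V$. The Blaschke–Santaló inequality, $\mathrm{vol}(\mathcal K)\,\mathrm{vol}(\mathcal K^\circ)\le\mathrm{vol}(\mathcal B)^2$, now gives
$$\mathrm{vol}(\mathcal K)\le\varrho^d\,\mathrm{vol}(\mathcal B),\qquad\varrho^2=(1+o(1))\,2L/n,$$
with $\varrho$ deterministic.

The law of $\mathcal K$ is rotation invariant in $V$. If $\mathcal K$ contains a fraction $f$ of the sphere of radius $1/\|\mathbf u\|$, convexity gives $\mathrm{vol}(\mathcal K)\ge f\|\mathbf u\|^{-d}\mathrm{vol}(\mathcal B)$. So the conditional failure probability is at most
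$$\min\{1,(\varrho\|\mathbf u\|)^d\}\le\big(A\varrho^2/\det\mathbf G_0\big)^{(n-k)/2}.$$
Taking expectations with Lemma 1b) completes the proof. ∎
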